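# Coherent Sample-Based Explanations under Constraints: Minimality Takes Polynomially Many Queries, Maximal Coverage Can Take Exponentially Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abductive explanations that are only required to be valid on a sample are cheap, but two of them may contradict each other elsewhere in the feature space. This has been viewed as a trade-off between complexity and coherence. We study it when the explainer may enlarge the sample by querying a black-box classifier. Consider $n$ features with at most $d$ values, arbitrary constraints, and $m$ decisions. We show that $O(dnm^3)$ queries produce a sample on which these decisions have subset-minimal explanations that are coherent on the whole constrained feature space. The running time is polynomial given a satisfiability oracle for the constraints. For Boolean constraints made of implications and exclusions, which include 2-CNF, the explanations can also have maximal coverage. Both results have versions that explain one decision at a time, with a small probability of conflict between independent random decisions. For general constraints, coherence and maximal coverage together can be exponentially expensive. Two decisions may need $2^{\Omega(\sqrt n)}$ queries if coverage is measured in the feature space, and six may need a sample of size $2^{\Omega(n)}$ if it is measured in the sample.

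## 1 Introduction

An abductive explanation of a decision is a minimal set of feature values that guarantees it. For a black-box classifier, checking the guarantee means searching the feature space. A practical alternative is to check it on a sample only.

Cooper and Amgoud [6] studied both approaches when the features are subject to constraints. They proposed to prefer explanations of maximal *coverage*, and they compared explainers by means of seven properties. Each of their sample-based explainers runs in polynomial time, and each violates *coherence*: the reason given for accepting one application and the reason given for rejecting another may both apply to a third. They concluded that complexity and coherence must be traded against each other. They left open the design of coherent sample-based explainers that respect constraints.

Related results support their conclusion. On a fixed sample, no explainer can always give minimal and coherent explanations of all decisions [1, 2]. The coherent explainers proposed for this setting either leave some decisions unexplained [2] or give up minimality [1].

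A black box can, however, be asked about new instances. We therefore ask whether a few well-chosen instances can make sample-based explanations coherent. We make four contributions.

The first is a positive answer for minimal explanations, for every classifier and every set of constraints. Given $m$ decisions, we add polynomially many feasible instances to the dataset. The usual deletion algorithm, run on the enlarged sample, then gives explanations of these decisions that have all seven properties. The time is polynomial given an oracle that tests whether a partial assignment satisfies the constraints. No logical encoding of the classifier is needed.

The second obtains maximal coverage as well, in polynomial time, for Boolean constraints made of implications and exclusions.

The third removes the need to know the decisions in advance. After a preprocessing step that uses random instances, any decision can be explained on its own. The explanations of two independent random decisions conflict with probability at most $\varepsilon$, at a cost in queries polynomial in $n$, $d$ and $1/\varepsilon$.

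The fourth shows where a trade-off does exist. For some constraints, coherent explanations of maximal coverage need exponentially many queries, even for a constant number of decisions. These lower bounds use no complexity assumption.

Section 2 gives the definitions and Section 3 explains which restrictions are unavoidable. Sections 4 to 7 present the four contributions. Sections 8 and 9 discuss earlier work and open questions. Proofs are deferred to the appendix.

## 2 Background

We use the framework of [6]. There are $n$ features $f_1,\dots,f_n$, each with between $2$ and $d$ values. A *literal* is a pair $(f,a)$ with $a\in\mathtt{dom}(f)$. An *instance* $x$ contains one literal per feature, and $x[t]$ is its value for $f_t$. For a set of literals $A$, we write $A^{\le t}$ and $A^{>t}$ for its restrictions to $f_1,\dots,f_t$ and to $f_{t+1},\dots,f_n$.

The instances that satisfy the constraints $\mathcal C$ form the set $\mathbb F[\mathcal C]$. A set of literals $A$ *covers* $y$ if $A\subseteq y$. It is *feasible* if it covers some $y\in\mathbb F[\mathcal C]$, and then $\min(A)$ denotes the lexicographically least such $y$. A *feasibility oracle* decides whether a set of literals is feasible. It yields $\min(A)$ in $O(nd)$ calls.

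The classifier $\kappa$ maps $\mathbb F[\mathcal C]$ to a finite set of classes. A *query* returns $\kappa(y)$ for one $y\in\mathbb F[\mathcal C]$. Infeasible instances are never queried.

We say that $E'$ *subsumes* $E$ in $Y\subseteq\mathbb F[\mathcal C]$ if it covers every member of $Y$ that $E$ covers. It does so *strictly* if it also covers some other member of $Y$.

**Definition 1.** Let $x\in S\subseteq\mathbb F[\mathcal C]$ and $E\subseteq x$. A *counter-example* to $E$ is a feasible instance $y\supseteq E$ with $\kappa(y)\ne\kappa(x)$. With respect to the sample $S$, the set $E$ is:

- *valid* if $S$ contains no counter-example to it;
- a *d-AXp* if it is valid and no proper subset of it is valid;
- a *d-CPI-Xp* if it is valid and no valid $E'\subseteq x$ strictly subsumes it in $S$;
- a *d-MXp* if it is a d-AXp and no valid $E'\subseteq x$ strictly subsumes it in $\mathbb F[\mathcal C]$.

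The first three notions come from [6]. The fourth uses the sample for what is unknown, namely the classifier, and measures coverage with the known constraints. Each of the four exists for every sample and can be found without further queries.

When $S=\mathbb F[\mathcal C]$, valid sets, d-AXp's and d-MXp's become the exact notions called *weak AXpc*, *AXpc* and *mCPI-Xp* in [6].

**Definition 2.** Let $X\subseteq\mathbb F[\mathcal C]$, and let $E(x)\subseteq x$ be given for each $x\in X$. Two explanations $E(x)$ and $E(x')$ *conflict* if $\kappa(x)\neq\kappa(x')$ and $E(x)\cup E(x')$ is feasible. The family is *coherent* if no two of its members conflict.

Thus coherence excludes a contradiction on any feasible instance, inside or outside the sample.

The other six properties of [6] are as follows. *Success* asks for an explanation of each decision, *Non-Triviality* for non-empty explanations, and *Consistency* for explanations that satisfy the constraints. *Irreducibility* asks that removing any literal leave a set with a counter-example. *Independence* and *Non-Equivalence* forbid subsumption between distinct explanations of the same decision. We say that a property holds *on $X$* if it holds for the decisions $\kappa(x)$ with $x\in X$.

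## 3 Limits

**A fixed sample is not enough.** This is known [1, 2], and the following example shows why.

**Example 1.** Take two Boolean features, no constraints, and a dataset in which $(0,0)$, $(1,0)$ and $(0,1)$ have three different classes. The only d-AXp for $(1,0)$ is $\{(f_1,1)\}$. The only one for $(0,1)$ is $\{(f_2,1)\}$. They conflict on $(1,1)$.

The obvious remedy is to query an instance on which two explanations conflict, and to recompute the one that it refutes. But the replacement can create new conflicts, and a decision has exponentially many candidate explanations. Section 7 shows that for coverage-based explanations no remedy of this kind is efficient in general.

**Coherence on all decisions is exact validity.** The next observation is folklore.

**Proposition 1.** *If every $x\in\mathbb F[\mathcal C]$ receives an irreducible explanation $E(x)\subseteq x$ and the whole family is coherent, then every $E(x)$ is an AXpc. A deterministic algorithm may need $2^{n-1}-1$ queries to find one AXpc, even for Boolean features without constraints.*

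We must therefore restrict either the set of decisions, as in Sections 4 and 5, or the certainty of the guarantee, as in Section 6. In neither case can we promise validity on all of $\mathbb F[\mathcal C]$. In the first case we get the following.

**Proposition 2.** *Let $X\subseteq S$, and let $(E(x))_{x\in X}$ be a coherent family of d-AXp's (resp. d-MXp's) with respect to $S$.*

1. *There is one classifier, equal to $\kappa$ on $S$, for which all the $E(x)$ are AXpc's (resp. mCPI-Xp's).*
2. *Every $E(x)$ that is a weak AXpc for $\kappa$ is an AXpc (resp. mCPI-Xp) for $\kappa$.*

## 4 Coherent minimal explanations

We are given a labelled dataset $\mathcal T\subseteq\mathbb F[\mathcal C]$ and a set $X\subseteq\mathcal T$ of $m$ instances to explain. The case $X=\mathcal T$ is allowed.

The idea is to build all explanations together, feature by feature, and to query each possible point of conflict *before* any explanation covers it. No answer can then force us to backtrack. This appears to require knowing the final explanations in advance. The procedure below shows that the parts already decided are enough.

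For each $x\in X$, let $P_t(x)\subseteq x^{\le t}$ be the set of literals retained after $t$ steps. The procedure has two parameters. One is a *rule* that decides which literals to retain. The other is a list $\mathcal B$ of sets of literals, which is empty in this section. Put

$$\mathcal Q_t=\{P_t(x): x\in X\}\cup\{B^{\le t}:B\in\mathcal B\}.$$

> **Procedure Sweep.** Set $S_0=\mathcal T$ and $P_0(x)=\emptyset$ for all $x\in X$. For $t=1,\dots,n$:
>
> 1. For all $x,v\in X$, $Q\in\mathcal Q_{t-1}$ and $a\in\mathtt{dom}(f_t)$, form
> $$A=P_{t-1}(x)\cup Q\cup\{(f_t,a)\}\cup v^{>t}.$$
> Obtain $S_t$ from $S_{t-1}$ by adding $\min(A)$ for each feasible $A$. Query the new instances.
> 2. For each $x\in X$, set $P_t(x)=P_{t-1}(x)\cup\{(f_t,x[t])\}$ if the rule retains this literal, and $P_t(x)=P_{t-1}(x)$ otherwise.

**Lemma 1.** *Whatever the rule, the following hold.*

- (a) *No member of $S_t\setminus S_{t-1}$ agrees with a member of $X$ on all of $f_t,\dots,f_n$.*
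- (b) *If $x\in X$, $Q\in\mathcal Q_n$ and $P_n(x)\cup Q$ is feasible, then $\min(P_n(x)\cup Q)\in S_n$.*
- (c) *At most $(d-1)\,n\,m^2(m+|\mathcal B|)$ queries are made.*

Part (a) will imply that a new query never refutes a current explanation. Part (b) says that two final explanations that overlap anywhere also overlap in the sample.

We apply the lemma with this rule: retain $(f_t,x[t])$ if and only if $S_t$ contains a counter-example to $P_{t-1}(x)\cup x^{>t}$.

**Theorem 1.** *For any constraints, any classifier, any dataset $\mathcal T$ and any $X\subseteq\mathcal T$ of size $m$, at most $(d-1)nm^3$ queries suffice to find a coherent family $(E(x))_{x\in X}$ of d-AXp's with respect to a sample $S$. The sample consists of $\mathcal T$ and all queried instances. The running time is polynomial given a feasibility oracle. If $\mathcal T$ contains at least two classes, all seven properties hold on $X$.*

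Each $E(x)$ is exactly what the standard deletion algorithm returns on $S$ when it examines the features in the order $f_1,\dots,f_n$. Only the sample has changed. The oracle can be implemented in polynomial time when there are no constraints, and for Horn, 2-CNF or affine constraints.

Independence and Non-Equivalence hold simply because each decision receives one explanation. The substance of the theorem is that Success, Irreducibility and Coherence hold together, and that no observed answer contradicts an explanation.

## 5 Coherent explanations of maximal coverage

Without constraints, subsumption in the feature space is reverse inclusion, so every d-AXp is a d-MXp. With constraints, a minimal explanation may be strictly subsumed by another. We can avoid this for the following class.

**Definition 3.** Constraints on Boolean features are of *implication–exclusion type* if, after exchanging the two values of some given features, each is an implication $f\to g$ or an exclusion $\neg(g_1\wedge\dots\wedge g_r)$ with $r\ge1$.

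This class contains taxonomies, threshold encodings of numerical features, and incompatibilities of any arity. It also contains every satisfiable 2-CNF: exchange values so that one feasible instance becomes all-zero, and every clause then has a negative literal.

Features on a cycle of implications always have the same value, so we merge them. We then number the features so that $f_s\to f_t$ implies $s<t$. We identify an instance with its set of features of value 1. We write ${\downarrow}U$ for the set of features reachable from $U$ by implications, including $U$ itself.

A *two-phase deletion* starts from $G=x$ and examines each literal once.

- Phase 1 examines the literals $(f_t,1)$ in increasing order of $t$. Such a literal is *forced* if $f_t\in{\downarrow}g$ for a literal $(g,1)$ retained earlier.
- Phase 2 examines the literals $(f_t,0)$ in decreasing order of $t$. Such a literal is *forced* if $g\in{\downarrow}f_t$ for a literal $(g,0)$ retained earlier.

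Forced literals are always retained. The deletion is *justified by $S$* if, whenever an unforced literal $\ell$ is retained, $S$ contains a counter-example to the current $G\setminus\{\ell\}$.

**Lemma 2.** *Let the constraints be of implication–exclusion type, and let $G$ result from a two-phase deletion justified by $S$. Then no $E'\subseteq x$ that is valid with respect to $S$ strictly subsumes $G$ in $\mathbb F[\mathcal C]$.*

For these constraints, the least common instance of two explanations depends only on their positive literals. We can therefore run Phase 1 inside Sweep, and Phase 2 afterwards without any query.

**Theorem 2.** *Let the constraints be of implication–exclusion type. For any classifier, any dataset $\mathcal T$ and any $X\subseteq\mathcal T$ of size $m$, polynomial time and at most $nm^2(m+n)$ queries suffice to find a coherent family $(E(x))_{x\in X}$ in which every member is both a d-MXp and a d-CPI-Xp. The sample consists of $\mathcal T$ and all queried instances.*

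These explanations are subset-minimal d-CPI-Xp's, so they can serve as the *preferred* sample-based explanations of [6].

## 6 Explaining one decision at a time

A deployed explainer must answer each user without knowing who will ask next. We model the users by an unknown distribution $\mu$ on $\mathbb F[\mathcal C]$, from which we can draw instances.

We give each deletion step its own batch of random reference instances. They play the role of the other members of $X$ in Sweep. A literal is deleted only if no reference instance objects, and then a future user is unlikely to object either.

**Theorem 3.** *For any constraints, classifier and distribution $\mu$, and any $\varepsilon\in(0,1)$, a preprocessing step with $O(n^2/\varepsilon)$ draws from $\mu$ and $O(dn^4/\varepsilon^2)$ queries defines a function $x\mapsto E(x)$ on all of $\mathbb F[\mathcal C]$ with the following properties.*

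1. *For every $x$, computing $E(x)$ takes $O(dn^2/\varepsilon)$ queries. It is a d-AXp with respect to the sample made of $x$ and the instances queried for $x$.*
2. *If $x$ and $x'$ are drawn independently from $\mu$, then $E(x)$ and $E(x')$ conflict with probability at most $\varepsilon$. The probability is over $x$, $x'$ and the preprocessing.*

*The time is polynomial given a feasibility oracle. For constraints of implication–exclusion type, the same holds with d-MXp in place of d-AXp, and no oracle is needed.*

Success and Irreducibility thus hold for every feasible instance. For $M$ independent users, taking $\varepsilon=\delta/M^2$ makes all their explanations coherent with probability at least $1-\delta$. Item 2 also bounds the probability that $x'$ is a counter-example to $E(x)$, since that would be a conflict.

## 7 Lower bounds

Theorem 1 holds for all constraints. Theorem 2 does not extend to all constraints, whichever way coverage is measured.

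**Theorem 4.** *For each $k\ge3$ there are $O(k^2)$ features with four values, constraints whose satisfaction by an instance is testable in polynomial time, and two instances $u_0,u_1$ with the following property. Consider a randomised algorithm that, for every two-class classifier with $\kappa(u_c)=c$, returns with probability at least $1/2$ coherent explanations of these two decisions that are d-MXp's with respect to some sample containing $u_0$ and $u_1$. Then it makes at least $2^{k-2}/k$ queries in the worst case.*

The algorithm may know the constraints, use unlimited time and discard inconvenient answers. This is a black-box bound: the classifiers in the proof are defined by exponentially large random tables.

The proof makes the two explanations behave as a binary counter. Coherence forces them to show the same value. Maximality forces them to read a secret key attached to that value, and they then conflict unless the counter has reached its end. The keys can only be discovered one after another.

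When coverage is measured in the sample, a small suitable sample need not even exist.

**Theorem 5.** *For each $k\ge2$ there are $5k+2$ features with six values, constraints and a two-class classifier that can both be evaluated on an instance in polynomial time, and a set $X$ of six instances with the following property. Every sample $S\supseteq X$ with respect to which $X$ has a coherent family of d-CPI-Xp's contains at least $2^k$ instances.*

Table 1 collects the results for a given set of decisions.

| Explanation | Implication–exclusion constraints | Arbitrary constraints |
|---|---|---|
| d-AXp | at most $nm^3$ | at most $(d-1)nm^3$ |
| d-MXp | at most $nm^2(m+n)$ | $2^{\Omega(\sqrt n)}$, already for $m=2$ |
| d-CPI-Xp | at most $nm^2(m+n)$ | $2^{\Omega(n)}$, already for $m=6$ |

*Table 1: Worst-case number of queries for explaining $m$ decisions coherently. The lower bounds use domains of size four and six.*

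## 8 Related work

Exact explanations under constraints were studied in [7, 8]. Coverage-based explanations under constraints, their sample-based versions and the form of the seven properties used here are due to Cooper and Amgoud [6]. Efficient algorithms for a fixed sample are given in [9].

The closest results are those of Amgoud, Muller and Trenquier [2] and of Amgoud, Cooper and Debbaoui [1]. They prove that Success, Coherence and minimality are incompatible on a fixed sample. The first paper restores coherence by argumentation, at the expense of Success. The second uses irrefutable explanations or surrogate decision trees, at the expense of Irreducibility. Theorem 1 does not contradict them, because we choose additional instances and do not have to explain those. Unlike explanations of an arbitrary surrogate, ours come with an answer of the real classifier that justifies each retained literal.

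Anchors [10] and the algorithm of Blanc, Lange and Tan [5] also query a black box. They aim at high precision under a distribution, and do not guarantee irreducibility together with coherence under constraints.

Two of our proofs use familiar ideas. Replacing a universal test by a fresh random batch goes back at least to Angluin [3]. The last step in the proof of Theorem 4 is the usual black-box argument for following a chain of secret labels, as in the sink-of-verifiable-line problem [4].

## 9 Conclusion

For a given set of decisions, minimal sample-based explanations can be made coherent with polynomially many queries, whatever the classifier and the constraints. Maximal coverage can be added for implications and exclusions. For general constraints it can raise the cost to exponential, so the trade-off described in [6] does hold for coverage-based explanations.

Three questions remain. We do not know whether the cubic dependence on $m$ is needed. We do not know the query complexity of coherent d-MXp's under Horn or affine constraints. Finally, our lower bounds do not address coverage measured on the original dataset alone.

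## Appendix: Proofs

### Proof of Proposition 1

A counter-example $y$ to $E(x)$ would be covered by both $E(x)$ and $E(y)$, which is a conflict. So $E(x)$ is a weak AXpc, and Irreducibility makes it minimal.

Now take $\kappa(y)=y[1]$ and $x=(1,\dots,1)$. The only AXpc is $\{(f_1,1)\}$. Suppose some $y\neq x$ with $y[1]=1$ is not queried. The algorithm then gives the same answer when the class of $y$ is changed, and that answer is wrong. ∎

### Proof of Proposition 2

Let $\kappa'(y)=\kappa(x)$ if some $E(x)$ with $x\in X$ covers $y$, and let $\kappa'(y)=\kappa(y)$ otherwise. Coherence makes $\kappa'$ well defined, and validity makes it equal to $\kappa$ on $S$. Each $E(x)$ is a weak AXpc for $\kappa'$.

Every weak AXpc for $\kappa'$ or for $\kappa$ is valid with respect to $S$. Hence none is a proper subset of $E(x)$. If $E(x)$ is a d-MXp, none strictly subsumes it in $\mathbb F[\mathcal C]$ either. Both items follow. ∎

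### Proof of Lemma 1

We first prove the following statement for $0\le t\le n$.

> $(I_t)$ For all $x,v\in X$ and $Q\in\mathcal Q_t$, if $A=P_t(x)\cup Q\cup v^{>t}$ is feasible, then $\min(A)\in S_t$.

For $t=0$ we have $A=v$, and $v\in\mathcal T$. For $t\ge1$, let $y=\min(A)$ and $A'=A\cup\{(f_t,y[t])\}$. Since $A\subseteq A'\subseteq y$, we have $\min(A')=y$. Any literal of $A$ on $f_t$ equals $(f_t,y[t])$, so

$$A'=P_{t-1}(x)\cup Q^{\le t-1}\cup\{(f_t,y[t])\}\cup v^{>t}.$$

As $Q^{\le t-1}\in\mathcal Q_{t-1}$, this set is formed at step $t$. Hence $y\in S_t$.

(a) Let $y=\min(A)$ for a set $A=P_{t-1}(x)\cup Q\cup\{(f_t,a)\}\cup v^{>t}$ formed at step $t$. If $y$ agrees with $w\in X$ on $f_t,\dots,f_n$, then $A=P_{t-1}(x)\cup Q\cup w^{>t-1}$. So $y\in S_{t-1}$ by $(I_{t-1})$.

(b) This is $(I_n)$.

(c) Each step has at most $m^2(m+|\mathcal B|)$ triples $(x,v,Q)$. By (a), the value $a=v[t]$ gives no new instance. ∎

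### Proof of Theorem 1

Run Sweep with $\mathcal B=\emptyset$ and the rule of Section 4. Put $S=S_n$, $E(x)=P_n(x)$ and $G_t(x)=P_t(x)\cup x^{>t}$.

*Validity.* We show by induction that $G_t(x)$ is valid with respect to $S_t$. This is clear for $G_0(x)=x$. The set $G_{t-1}(x)$ contains $x^{>t-1}$, so by Lemma 1(a) it covers no member of $S_t\setminus S_{t-1}$. It is therefore valid with respect to $S_t$. If the literal on $f_t$ is retained, then $G_t(x)=G_{t-1}(x)$. Otherwise $G_t(x)$ is valid by the rule.

*Minimality.* Let $\ell\in E(x)$ be a literal on $f_t$. Then $S_t$ contains a counter-example to $P_{t-1}(x)\cup x^{>t}$, and hence to its subset $E(x)\setminus\{\ell\}$.

If instead the literal on $f_t$ was not retained, then $P_{t-1}(x)\cup x^{>t}$ contains $E(x)$ and is valid with respect to $S$. So the standard deletion algorithm on $S$ makes the same choices.

*Coherence.* If $E(x)\cup E(x')$ is feasible, Lemma 1(b) gives $y\in S$ covered by both. By validity, $\kappa(x)=\kappa(y)=\kappa(x')$.

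Minimality gives Irreducibility, and $E(x)\subseteq x$ gives Consistency. The empty set is not valid when $\mathcal T$ has two classes, which gives Non-Triviality. The remaining three properties hold because each decision has exactly one explanation. Lemma 1(c) bounds the queries, and the procedure computes at most $dnm^3$ minima. ∎

### Proof of Lemma 2

Call a set of features $U$ *closed* if ${\downarrow}U=U$. We use two facts.

- (F1) A closed subset of a feasible instance is a feasible instance.
- (F2) Suppose that, for each feature, an instance $z$ agrees on that feature with some instance covered by $E'$. Then $E'$ covers $z$.

Let $P$ be the set of features that have value 1 in $G$. It is closed because forced literals are retained. By (F1), $P$ is a feasible instance, and $G$ covers it.

Suppose that a valid $E'\subseteq x$ subsumes $G$ and also covers a feasible $y$ that $G$ does not cover. Then $E'$ covers $x$, $P$ and $y$.

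*Case 1: $P\not\subseteq y$.* Let $f_t$ be the feature of $P\setminus y$ with the smallest index. The earlier features of $P$ lie in the closed set $y$, so $(f_t,1)$ was not forced. Let $z\in S$ be the counter-example that justified retaining it. The instance $z$ can differ from $x$ only in two ways:

- on $f_t$, where it then agrees with $y$;
- on a feature deleted earlier in Phase 1, where it then agrees with $P$.

By (F2), $E'$ covers $z$, contrary to its validity.

*Case 2: $P\subseteq y$.* Then $y$ violates some literal $(f_t,0)\in G$. Choose $t$ as large as possible. The other features of ${\downarrow}f_t$ lie in $y$ and have larger indices, so $G$ sets none of them to 0. Thus $(f_t,0)$ was not forced. Let $z\in S$ be the counter-example that justified retaining it. It can differ from $x$ only in three ways:

- on $f_t$, where it then agrees with $y$;
- on a feature deleted in Phase 1, where it then agrees with $P$;
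- on a feature $g$ deleted earlier in Phase 2, where it then agrees with $P\cup{\downarrow}g$.

In the last case, $P\cup{\downarrow}g$ is a closed subset of $z$, so it is feasible. Since $(g,0)$ was unforced and was deleted, $G$ sets no feature of ${\downarrow}g$ to 0. Hence $G$ covers $P\cup{\downarrow}g$, and so does $E'$. By (F2), $E'$ covers $z$, again a contradiction. ∎

### Proof of Theorem 2

Order the values by $0<1$. For a set of literals $A$ whose features of value 1 form the set $U$, the set $A$ is feasible exactly when ${\downarrow}U$ is a feasible instance covered by $A$. In that case $\min(A)={\downarrow}U$. So no oracle is needed.

Let $Z(x)$ be the set of literals of $x$ with value 0. Run Sweep with $\mathcal B=\{\{(g,1)\}: g \text{ a feature}\}$ and the following rule. A literal $(f_t,0)$ is never put in $P_t(x)$. A literal $(f_t,1)$ is put in $P_t(x)$ if and only if it is forced or $S_t$ contains a counter-example to $P_{t-1}(x)\cup x^{>t}\cup Z(x)$. Write $S=S_n$ and $P(x)=P_n(x)$. We also regard $P(x)$ as a closed set of features.

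This carries out Phase 1, with current set $P_t(x)\cup x^{>t}\cup Z(x)$. The induction in the proof of Theorem 1 shows that this set is valid with respect to $S_t$.

Now run Phase 2, deleting each unforced literal whose removal preserves validity with respect to $S$. The result $G(x)$ is valid, and the deletion is justified by $S$. Let $E(x)$ be a minimal valid subset of $G(x)$. It subsumes $G(x)$, so by Lemma 2 the two sets cover the same feasible instances. By Lemma 2 again, $E(x)$ is a d-MXp.

*Coherence.* Suppose that a feasible $y$ is covered by $G(x)$ and $G(x')$. The set $z=P(x)\cup P(x')$ is a closed subset of $y$, so it is a feasible instance. It is covered by both $G(x)$ and $G(x')$. It lies in $S$ by Lemma 1(b). Hence $\kappa(x)=\kappa(z)=\kappa(x')$.

*Coverage in the sample.* Let a valid $E'\subseteq x$ subsume $G(x)$ in $S$. We claim that it also does so in $\mathbb F[\mathcal C]$. Otherwise some feasible $y$ covered by $G(x)$ violates a literal $\ell\in E'$. Put $z=P(x)$ if $\ell$ has value 1, and $z=P(x)\cup{\downarrow}g$ if $\ell=(g,0)$. In both cases $z$ is a closed subset of $y$, is covered by $G(x)$, and violates $\ell$. It lies in $S$ by Lemma 1(b), a contradiction.

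By Lemma 2, $E'$ then covers the same feasible instances as $G(x)$. So it does not strictly subsume $E(x)$ in $S$, and $E(x)$ is a d-CPI-Xp.

The query bound is Lemma 1(c) with $d=2$ and $|\mathcal B|\le n$. ∎

### Proof of Theorem 3

We treat the two cases together. The explanation of $x$ starts as $G=x$ and is reduced in numbered steps.

- In the general case, step $t\le n$ examines the literal on $f_t$. No literal is forced.
- In the implication–exclusion case, step $t\le n$ examines $(f_t,1)$ if $x$ contains it, and step $2n+1-t$ examines $(f_t,0)$ if $x$ contains it. This is a two-phase deletion.

Let $P_t(x)$ be the set of literals examined and retained in steps $1,\dots,t$, and let $P(x)=P_n(x)$.

*The algorithm.* Put $s=\lceil 2n/\varepsilon\rceil$, and draw an independent batch of $s$ instances from $\mu$ for each step. At step $t\le n$, an instance $x'$ *proposes* to $x$ the instances

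$$\min\bigl(P_{t-1}(x)\cup P_{t-1}(x')\cup\{(f_t,a)\}\cup x^{>t}\bigr),\qquad a\ne x[t],$$

whenever they exist. At a later step it proposes $\min(P(x)\cup P(x'))$, if this exists.

Let $\ell$ be the literal under examination. A proposal is *relevant* if it is covered by $G\setminus\{\ell\}$ and violates $\ell$. We say that $x'$ *objects* if one of its relevant proposals has a class other than $\kappa(x)$. We query the relevant proposals of the batch for this step. We delete $\ell$ if and only if it is unforced and no member of the batch objects.

By induction, the state of any instance before a step depends only on that instance and the earlier batches. So the definition is not circular. One explanation costs at most $1+(d-1)ns$ queries. The preprocessing computes the sets $P_{t-1}(x')$ or $P(x')$ for at most $2ns$ reference instances, batch by batch. This gives the stated bounds.

*Item 1.* Each queried counter-example violates a retained literal, so the final set $G(x)$ is valid. Each retained unforced literal $\ell$ has a queried counter-example to the set $G\setminus\{\ell\}$ of that step. In the general case, $E(x)=G(x)$ is therefore a d-AXp. In the other case, let $E(x)$ be a minimal valid subset of $G(x)$. By Lemma 2 it is a d-MXp with the same coverage as $G(x)$.

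*Item 2.* Suppose that $E(x)$ and $E(x')$ conflict, and let $y=\min(P(x)\cup P(x'))$. Both $G(x)$ and $G(x')$ cover $y$. This is immediate in the general case, and follows as in the proof of Theorem 2 in the other. The class of $y$ differs from $\kappa(x)$ or from $\kappa(x')$. By symmetry it suffices to bound the probability of the first alternative and double it.

So let $\kappa(y)\ne\kappa(x)$. The initial set $G=x$ does not cover $y$, but the final set does. Hence at some step we deleted a literal $\ell$ such that $y$ violates $\ell$ and is covered by $G\setminus\{\ell\}$.

If this step comes after step $n$, then $y$ is the proposal of $x'$. If it is a step $t\le n$, then $y^{>t}=x^{>t}$ and $y[t]\ne x[t]$. Moreover,

$$P(x)\cup P(x')\ \subseteq\ P_{t-1}(x)\cup P_{t-1}(x')\cup\{(f_t,y[t])\}\cup x^{>t}\ \subseteq\ y .$$

So $y$ is also the minimum for the middle set, and is again proposed by $x'$. In both cases $x'$ objects at a step where no member of the batch did.

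Fix a step, and condition on $x$ and the earlier batches. The instances that would object now form a fixed set, of probability $p$ say. The instance $x'$ and the members of the batch are independent draws from $\mu$. So the event above has probability $p(1-p)^s\le 1/(s+1)$.

For each $x$, exactly $n$ steps examine a literal. The probability of a conflict is therefore at most $2n/(s+1)\le\varepsilon$. ∎

### A construction for the lower bounds

Take a set $O$ of *owners* and a set $\Omega$ of *points* with distinct names in $\{0,1\}^h$. For each owner $u$, take a list of sets $Y_{u,i}\subseteq\Omega$.

Create one feature $f_{u,i}$ for each of these sets, and $h$ name features. Every feature has domain $\{0,1\}\cup O$. Owners and points become instances as follows.

- A point has its name on the name features. It has $f_{u,i}=1$ if it belongs to $Y_{u,i}$, and $f_{u,i}=0$ otherwise.
- An owner $u$ has value 1 on its own features $f_{u,i}$, and value $u$ on all other features.

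The constraints say that $\mathbb F[\mathcal C]=O\cup\Omega$. In both applications, membership is tested in polynomial time by reading the name and recomputing the other values.

A non-empty $E\subseteq u$ is of one of two kinds. If it uses a feature other than the $f_{u,i}$, it covers only $u$. Otherwise it covers exactly $u$ and the intersection of the sets $Y_{u,i}$ whose features it uses.

### Proof of Theorem 4

**Addresses and keys.** A *block* is a string of $k+1$ bits, and its last bit is its *digit*. A block $w1$, with $w\in\{0,1\}^k$, is a *claim*. An *address* is a string of $k$ blocks.

For a string $\alpha$ of whole blocks, $\mathrm{dig}(\alpha)$ is its string of digits. Its *context* is the list that has $w$ for each claim $w1$ and $\bot$ for each other block. For a block $b\neq w1$, let $\mathrm{cut}(b,w)$ be the shortest prefix of $b$ that is not a prefix of $w1$.

The classifier depends on a secret *key* $K_p\in\{0,1\}^k$ for each bit string $p$ of length less than $k$. Let $\alpha$ consist of fewer than $k$ blocks, and put $K=K_{\mathrm{dig}(\alpha)}$. A claim $w1$ that follows $\alpha$ is *true* if $w=K$. The following strings are called *wrong*:

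- $\alpha w1$, where $w\ne K$;
- $\alpha\,\mathrm{cut}(b,K)$, where $b\neq K1$ is a block.

We shall use this fact.

> (W) If $\sigma$ is a proper prefix of an address, then $\sigma0$ and $\sigma1$ are not both wrong.

To see it, write $\sigma=\alpha\tau$ with $\alpha$ made of whole blocks and $|\tau|\le k$. If $\tau$ is a prefix of $K$, the extension that follows $K1$ is not wrong. Otherwise $\sigma0$ is not wrong.

**Messages.** Let $\gamma$ be the context of an address. The messages *admissible* for $\gamma$ are:

- "reject $r$", for each $r$ with $\gamma_r\ne\bot$;
- "key $w$", for each $w\in\{0,1\}^k$, provided some entry of $\gamma$ is $\bot$;
- "stop".

Encode messages injectively by strings of $k+2$ bits. The *correct message* $M(\gamma)$ is defined as follows.

- If some claim is false, it is "reject $r$", where $r$ is the position of the first false claim.
- Otherwise, if the digit string is $p\,0\,1\cdots1$ (with possibly no trailing 1), it is "key $K_p$".
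- Otherwise all $k$ blocks are true claims, and it is "stop".

Let $\beta$ be an address with context $\gamma$. Each admissible message other than "stop" has a *target* in $\beta$. The target of "reject $r$" consists of the first $r$ blocks. For "key $w$", let $b$ be the last block of $\beta$ with digit 0. The target consists of the blocks before $b$, followed by $\mathrm{cut}(b,w)$. A target is always a prefix of $\beta$, and the target of the correct message is wrong.

**States.** A *token* is a pair consisting of a position and a bit. There are $k(k+1)$ address positions and $k+2$ message positions. Let $\Theta$ be the set of all tokens. We regard prefixes of addresses, and messages, as sets of tokens.

A *state* is either a proper prefix of an address, possibly empty, or an address together with any set of message tokens.

**The feature space.** There are two owners $u_0,u_1$, with $\kappa(u_c)=c$. Each point $\omega$ has two *locations* $L_0(\omega),L_1(\omega)\subseteq\Theta$. Owner $u_c$ has the sets $Y_{c,\theta}=\{\omega:\theta\notin L_c(\omega)\}$ for $\theta\in\Theta$.

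For $U\subsetneq\Theta$, let $E_c[U]\subseteq u_c$ use exactly the features of the sets $Y_{c,\theta}$ with $\theta\notin U$. It covers $u_c$ and the points with $L_c(\omega)\subseteq U$.

There is one point for each choice of parameters in the following list, where $c\in\{0,1\}$.

1. For $c$ and a state $\sigma$: $L_c=\sigma$ and $L_{1-c}=\Theta$. The class is $c$.
2. For $c$ and an address position $i$: $L_c=\{(i,0),(i,1)\}$ and $L_{1-c}=\emptyset$. The class is $1-c$.
3. For $c$, strings $\alpha,\beta$ of fewer than $k$ blocks with the same context, $w\in\{0,1\}^k$ and a block $b\ne w1$: $L_c=\alpha w1$ and $L_{1-c}=\beta\,\mathrm{cut}(b,w)$. The class is $c$ if and only if $w=K_{\mathrm{dig}(\alpha)}$.
4. For addresses $\alpha,\beta$ with the same context $\gamma$, and a message token $\theta$: $L_0=\alpha\cup\{\theta\}$ and $L_1=\beta\cup\{\theta\}$. The class is 0 if and only if $\theta\in M(\gamma)$.
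5. For addresses $\alpha,\beta$ with the same context $\gamma$, and an admissible message $M$ other than "stop": $L_0=\alpha\cup M$, and $L_1$ is the target of $M$ in $\beta$. The class is 0 if and only if $M=M(\gamma)$.

A point is named by its type and parameters, so there are $O(k^2)$ features. The keys affect only the classes, and not the constraints.

Say that a point *refutes $\lambda$ for $c$* if $L_c=\lambda$ and its class is $1-c$. Inspecting the five types gives a second fact.

> (R) The empty set is never refuted. Every refuted prefix of an address, including a whole address, is wrong.

Now let $E_0,E_1$ be coherent d-MXp's for $u_0,u_1$, with respect to some sample $S$ that contains both owners.

**Step 1: each explanation corresponds to a state.** The set $E_c$ is non-empty because $u_{1-c}\in S$. By (R), $E_c[\emptyset]$ is valid, and it covers a point of type 1. By maximality, $E_c$ cannot cover $u_c$ alone. Hence $E_c=E_c[U_c]$ for some $U_c\subsetneq\Theta$.

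The set $U_c$ does not contain both tokens of an address position, since $E_0$ and $E_1$ would then both cover a point of type 2. So $U_c$ contains a unique largest state $\sigma_c$. Every location is a state, or $\Theta$, or the pair of tokens of an address position. Therefore $E_c$ and $E_c[\sigma_c]$ have the same coverage.

Suppose that $\theta\notin\sigma_c$ and that $\sigma_c\cup\{\theta\}$ is a state. Then $E_c[\sigma_c\cup\{\theta\}]$ strictly subsumes $E_c$, because of a point of type 1. So it is not valid with respect to $S$, whereas $E_c$ is. This proves:

> (★) For every such $\theta$, some point refutes for $c$ a location $\lambda$ with $\theta\in\lambda\subseteq\sigma_c\cup\{\theta\}$.

**Step 2: both states contain a whole address.** Suppose that $\sigma_c$ is a proper prefix. Apply (★) to the two tokens of the next position. The locations obtained can only be the strings $\sigma_c0$ and $\sigma_c1$. Both are then wrong by (R), contradicting (W).

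Let $\alpha$ and $\beta$ be the addresses in $\sigma_0$ and $\sigma_1$.

**Step 3: the addresses have the same context.** Otherwise, consider the first block at which the contexts differ. One address has a claim $w1$ there, and the other has a block $b\neq w1$. The corresponding point of type 3 is covered by both explanations, contradicting coherence.

Let $\gamma$ be the common context.

**Step 4: $M(\gamma)\subseteq\sigma_0$.** Suppose that $\theta\in M(\gamma)\setminus\sigma_0$. By (★), some point of class 1 has $\theta\in L_0\subseteq\sigma_0\cup\{\theta\}$. It must be of type 4 or 5, with context $\gamma$. Type 4 is impossible, because $\theta\in M(\gamma)$ would give it class 0. So it is of type 5, with a message $M\ne M(\gamma)$.

Choose $\theta'\in M\setminus M(\gamma)$. Then $\theta'\neq\theta$, so $\theta'\in\sigma_0$. The point of type 4 with parameters $\alpha,\beta,\theta'$ cannot be covered by both explanations, so $\theta'\notin\sigma_1$.

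By (★), some point of class 0 has $\theta'\in L_1\subseteq\sigma_1\cup\{\theta'\}$. It can only be of type 4, with context $\gamma$ and token $\theta'$. But such a point has class 1, because $\theta'\notin M(\gamma)$. This is a contradiction.

**Step 5: $M(\gamma)$ is "stop".** Otherwise, by Step 4, the point of type 5 with parameters $\alpha,\beta,M(\gamma)$ is covered by both explanations.

So all blocks of $\alpha$ are true claims. In particular, the key $K_p$ with $p=1^{k-1}$ can be read from $E_0$.

**Step 6: this key is hard to find.** Choose the keys independently and uniformly. Let $N=2^k-1$. Rename $K_p$ as $R_t$, where $t$ is the integer with $k$-bit expansion $p\,1\,0\cdots0$. This numbers the keys $R_1,\dots,R_N$, and the key found in Step 5 is $R_N$.

Give the algorithm $R_1$ and an oracle $\mathrm{Next}(t,w)$. The oracle says whether $w=R_t$. If so, and if $t<N$, it also reveals $R_{t+1}$.

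Each classifier query can be simulated by at most $k$ oracle calls. Types 1 and 2 need none, and type 3 needs one. For types 4 and 5, test each claim of $\gamma$. If one is false, we know $M(\gamma)$. Otherwise let $t$ be the integer given by the digits of $\gamma$. If $t=N$, the message is "stop". If $t<N$, it is "key $R_{t+1}$". This key is known: it is $R_1$ if $t=0$, and otherwise it was revealed by testing the last claim, whose key is $R_t$.

A successful algorithm with $q$ queries thus yields one that makes at most $J=kq+1$ calls and ends with a successful call $\mathrm{Next}(N,\cdot)$.

Suppose that $J\le2^{k-2}$. Call a successful call *lucky* if the key it tests has not been revealed. Without a lucky call, only keys among $R_1,\dots,R_{j+1}$ are revealed after $j$ calls. Since $J<N$, success requires a lucky call.

Until the first lucky call, each unrevealed key is uniform over the values not yet excluded, of which there are at least $2^k-J$. The probability of success is therefore at most $J/(2^k-J)\le1/3$.

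An algorithm that succeeds with probability at least $1/2$ for every choice of keys must thus have $kq\ge2^{k-2}$. ∎

### Proof of Theorem 5

Let $N=2^k$. Take points $z_1,\dots,z_N$, where $z_t$ has class $t\bmod2$. For $c\in\{0,1\}$, take two owners $u_c$ and $v_c$ of class $c$.

Owner $u_c$ has one set, consisting of all points of class $c$.

A *$c$-pair* is a set $\{z_t,z_{t+1}\}$ with $t<N$ and $t\equiv c\pmod 2$. For fixed $c$ these pairs are disjoint. For each of the $k$ bit positions and each bit value, owner $v_c$ has the union of the $c$-pairs whose index $t$ has that value in that position. Every intersection of one or more of these sets is a union of $c$-pairs, and every single $c$-pair is such an intersection.

With $k$ name features, there are $5k+2$ features in all. Put $X=\{u_0,u_1,v_0,v_1,z_1,z_2\}$. Consider a coherent family of d-CPI-Xp's for $X$ with respect to some $S\supseteq X$. None of them is empty, since $S$ contains both classes.

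The explanation of $u_c$ that covers all points of class $c$ is valid, and it covers $z_1$ or $z_2$. It therefore strictly subsumes in $S$ any explanation that covers $u_c$ alone. So $E(u_c)$ covers all points of class $c$.

Suppose that $z_t\in S$ and $z_{t+1}\notin S$ for some $t<N$, and let $c=t\bmod 2$. The explanation of $v_c$ that covers exactly $v_c$, $z_t$ and $z_{t+1}$ is valid with respect to $S$. It strictly subsumes in $S$ any explanation that covers $v_c$ alone. Hence $E(v_c)$ covers some point, and therefore a whole $c$-pair. That pair contains a point of class $1-c$, which $E(u_{1-c})$ also covers. This contradicts coherence.

Since $z_1\in S$, it follows by induction that $S$ contains all $2^k$ points. ∎
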